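\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rs}{\operatorname{rank}_{sum}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
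\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{\Large\bf Limits of Rank Reduction Using Transformed Tensor SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much can be gained by optimizing the unitary transform in transformed tensor singular value decomposition (SVD). For every tensor and almost every linear mixing of its $n_3$ frontal slices, the least multi-rank sum over all unitary transforms is given, within a factor of $6$, by a Courant--Fischer formula with the matrix rank in place of the norm. It follows that the best transform lowers the tubal rank of the Fourier transform by a factor of at most $5\sqrt{n_3}$, and this order is attained. For the transformed nuclear norm, the data-dependent transform of Song, Ng and Zhang can lose a factor of order $\sqrt{n_3}$. We give a polynomial-time transform that is optimal, up to the square root of a logarithm, in the worst case over mixings of constant size. Lower bounds for robust tensor completion under every unitary transform follow.
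\end{abstract}

\section{Introduction}

Hyperspectral images and videos are third-order tensors, and they are often recorded with missing or corrupted entries. The tensor SVD of Kilmer and Martin \cite{KM} applies the Fourier transform to the tubes of a tensor and then decomposes each frontal slice. Zhang and Aeron \cite{ZA} used it for exact completion, and Kernfeld et al.\ \cite{KKA} extended it to other transforms. Song, Ng and Zhang \cite{SNZ} proposed to recover a tensor $\LL_0$, corrupted by $\mathcal E_0$ and observed on a set $\Omega$, by solving
\begin{equation}\label{model}
\min_{\LL,\,\mathcal E}\ \|\LL\|_{\Ph}+\lambda\|\mathcal E\|_1
\quad\text{s.t.}\quad \PO(\LL+\mathcal E)=\PO(\LL_0+\mathcal E_0).
\end{equation}
Here $\Ph$ is any unitary transform and $\|\cdot\|_\Ph$ is the transformed tubal nuclear norm (TTNN). Their premise is that a well-chosen $\Ph$ lowers the rank. Their best results come from the singular vectors of the mode-3 unfolding. We call this choice the \emph{data transform}.

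The choice of transform has since received much attention. The same authors \cite{SNZ2} gave, under incoherence conditions, a sample size for completion proportional to the sum of the transformed multi-rank. Guarantees for transforms with extra rows were given in \cite{Ge}. Kong et al.\ \cite{KLL} showed that the data transform minimizes the sum of the Frobenius norms of the slices, and they used manifold optimization to lower the TTNN. Newman and Keegan \cite{NK} learned orthogonal transforms by variable projection. These works analyze a given transform or search locally for a better one. To our knowledge, no general result says how small the rank or the TTNN can be made by the best transform.

For specially built tensors the gain is as large as possible. If rank-one slices are placed in a chosen orthonormal basis, that basis can beat the Fourier transform by a factor $n_3$. Such examples depend on exact orthogonality, while measured channels are linear mixtures of the underlying ones, through spectral response or temporal blur. We therefore fix an \emph{arbitrary} tensor $\X$ and study the tensors $\A[\X]$ obtained by multiplying its tubes by an invertible matrix $\A$. Mixing does not change the CP, Tucker or tensor train ranks. The transform may be chosen with full knowledge of $\A[\X]$.

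Our contributions are the following.
(i) For every $\X$ and almost every $\A$, we determine the least multi-rank sum of $\A[\X]$ within a factor of $6$. We deduce that the largest gain in tubal rank is of order exactly $\sqrt{n_3}$.
(ii) We prove a quantitative counterpart for the TTNN, in which the upper bound is attained by a polynomial-time transform.
(iii) We derive lower bounds on the sample size and the error of (\ref{model}). For one tensor of tubal rank one, almost every mixing, however small, raises the required sampling ratio from $O(\log^2n/n)$ to at least $1/2-o(1)$, for all unitary transforms simultaneously.

Several ideas come from other areas. The closest lower bound that we know is due to Lockhart \cite{Lock}, who used Sard's theorem to bound the number of product states in a decomposition of a generic separable state. Lemma \ref{sard} is a count of this kind, carried out in every quotient space. Tangent spaces to sets of low-rank matrices were used to bound the slice rank in \cite{CM}, and our weighted bases resemble those behind the $G$-stable rank \cite{Der}. Our algorithm is a matrix version of greedy $\ell_1$ principal component analysis \cite{Kwak}. Its upper bound adapts the determinant argument for reduced bases in \cite{DPW}. The main new steps are the matching lower bounds, Lemma \ref{weights} and Theorem \ref{nuc}(ii).

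Section \ref{sec2} introduces the widths of a tensor. Section \ref{sec3} states the main results and the algorithm. Section \ref{sec4} gives examples that show their sharpness, and Section \ref{sec5} concludes. The lemmas and theorems are proved in the Appendices.

\subsection{Notation and Preliminaries}

We write $d=n_3$, $n_{(1)}=\max(n_1,n_2)$ and $n_{(2)}=\min(n_1,n_2)$. The Euclidean norm of a vector is $|\cdot|$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. Singular values $\sigma_l$ are in decreasing order, and $\langle \M,\M'\rangle=\tr(\M^H\M')$. The orthogonal projection onto a subspace $W$ is $\PP_W$. ``Almost every'' refers to Lebesgue measure.

A nonzero tensor $\X\in\C^{n_1\times n_2\times d}$ with frontal slices $\X^{(t)}$ defines the linear map
$$
X:\C^d\to\C^{n_1\times n_2},\qquad X(a)=\sum_{t=1}^d a(t)\,\X^{(t)},
$$
with adjoint $X^*$. If $\mathbf B\in\C^{N\times d}$ has rows $b_k^T$, then $\mathbf B[\X]$ is the tensor with slices $X(b_k)$. We call $\Ph\in\C^{N\times d}$ a \emph{tight frame} if $\Ph^H\Ph=\I$, so that unitary transforms are the case $N=d$. The multi-rank sum, the tubal rank and the TTNN are
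$$
\rs^\Ph(\X)=\sum_k\rank\Ph[\X]^{(k)},\quad
\rank^\Ph(\X)=\max_k\rank\Ph[\X]^{(k)},\quad
\|\X\|_\Ph=\sum_k\|\Ph[\X]^{(k)}\|_* .
$$
If $\LL_0=\A[\X]$ and $a_k^T$ are the rows of $\Ph\A$, then
\begin{equation}\label{gram}
\Ph[\LL_0]^{(k)}=X(a_k),\qquad \sum_{k=1}^N a_ka_k^H=\Sg:=\A^T\overline{\A}.
\end{equation}
The matrix $\Sg$ does not depend on $\Ph$.

\section{Widths of a Third-Order Tensor}\label{sec2}

By the Courant--Fischer theorem, the $m$-th singular value of the mode-3 unfolding is the minimum, over subspaces $W\subset\C^d$ of codimension $m-1$, of $\max\{\|X(a)\|_F:a\in W,\ |a|\le1\}$. We replace the Frobenius norm by the two quantities that matter for recovery.

\begin{definition}
For $1\le m\le d$, the rank widths and the nuclear widths of $\X$ are
$$
\omega_m=\min_{\operatorname{codim}W=m-1}\ \max_{a\in W}\ \rank X(a),\qquad
\nu_m=\min_{\operatorname{codim}W=m-1}\ \max_{a\in W,\ |a|\le1}\|X(a)\|_* .
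$$
We put $\omega(\X)=\sum_m\omega_m$ and $\nu(\X)=\sum_m\nu_m$.
\end{definition}

The $\omega_m$ are a form of the generalized weights of rank-metric codes \cite{Gor}, and the $\nu_m$ are the Gelfand numbers of $X$. Both sequences are nonincreasing. For invertible $\A$, replacing $W$ by $(\A^T)^{-1}W$ gives
\begin{equation}\label{inv}
\omega_m(\A[\X])=\omega_m(\X),\qquad \nu_m(\A[\X])\le\|\A\|\,\nu_m(\X).
\end{equation}
The next lemma evaluates three choices of transform.

\begin{lemma}\label{three}
Let $s$ be the rank of the mode-3 unfolding of $\X$, and let $\LL_0=\A[\X]$.
\begin{itemize}
\item[(i)] Fix a unitary $\Ph$, such as a Fourier or wavelet transform. For almost every $\A$, we have $\rank^\Ph(\LL_0)=\omega_1$ and $\rs^\Ph(\LL_0)=d\,\omega_1$.
\item[(ii)] For almost every $\A$, the data transform $\Ph$ of $\LL_0$ has $\rank^\Ph(\LL_0)=\omega_1$ and $\rs^\Ph(\LL_0)=s\,\omega_1$.
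\item[(iii)] For every invertible $\A$, some unitary $\Ph$ has $\rs^\Ph(\LL_0)\le\omega(\X)=\omega_1+\dots+\omega_s$.
\end{itemize}
\end{lemma}

The proof is in Appendix A. The transform in (iii) uses only \emph{linear spaces} of low-rank slices. An optimal transform could also use low-rank slices that lie in no large space of this kind. We show next that this almost never helps by more than a constant factor.

\section{Lower Bounds for Transformed Tensor SVD}\label{sec3}

\begin{theorem}\label{main}
For every $\X\in\C^{n_1\times n_2\times d}$ and almost every $\A\in\C^{d\times d}$, the tensor $\LL_0=\A[\X]$ satisfies
\begin{equation}\label{sum}
\frac{\omega(\X)}6\ \le\ \min_{\Ph\ \mathrm{unitary}}\rs^\Ph(\LL_0)\ \le\ \omega(\X)
\end{equation}
and
\begin{equation}\label{tubal}
\min_{\Ph\ \mathrm{unitary}}\rank^\Ph(\LL_0)\ \ge\ \frac{\omega_1}{5\sqrt d}.
\end{equation}
The lower bound in (\ref{sum}) also holds for tight frames with any number of rows.
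\end{theorem}

Thus the multi-rank sum of the data transform can be improved by the factor $s\omega_1/(\omega_1+\dots+\omega_s)$, and by no more than six times this factor. The order $\sqrt d$ in (\ref{tubal}) is attained on an open set of $\A$, see Section \ref{ex2}.

\begin{remark}
For real $\X$, almost every real $\A$ and real $\Ph$, the theorem holds with the same proof and with widths defined over $\R$. The only change is that Lemma \ref{sard} counts real symmetric matrices. For complex $\Ph$ and real data, the lower bound in (\ref{sum}) holds with $24$ in place of $6$. Indeed, stacking $\re\Ph$ and $\operatorname{Im}\Ph$ gives a real tight frame whose multi-rank sum is at most four times as large.
\end{remark}

The rank is discontinuous, so Theorem \ref{main} leaves open whether some transform makes the slices approximately of low rank. The next result concerns the TTNN, which is the quantity minimized in (\ref{model}).

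\begin{theorem}\label{nuc}
There is a universal constant $c>0$ such that the following hold for every $\X$ and every $0<\epsilon\le1/2$.
\begin{itemize}
\item[(i)] Algorithm \ref{alg} computes in polynomial time a unitary $\Ps$ with $\|\X\|_\Ps\le20\,\nu(\X)$.
\item[(ii)] There is a matrix $\A$ with $\|\A-\I\|\le\epsilon$ such that every tight frame $\Ph$ satisfies
$$
\|\A[\X]\|_\Ph\ \ge\ \frac{c\,\epsilon\,\nu(\X)}{\sqrt{\log(2n_{(1)}d)}} .
$$
\end{itemize}
\end{theorem}

\begin{remark}
By (\ref{inv}), running Algorithm \ref{alg} on any $\A[\X]$ with $\|\A-\I\|\le\epsilon$ gives a TTNN of at most $30\,\nu(\X)$. In the worst case over this set of tensors, no rule for choosing the transform beats the algorithm by more than $O(\epsilon^{-1}\sqrt{\log(2n_{(1)}d)})$, whatever its running time. The data transform has no such guarantee (Section \ref{ex3}), and the factor $\epsilon$ in (ii) is necessary (Section \ref{ex4}).
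\end{remark}

Both theorems restrict what (\ref{model}) can recover. The corruption $\mathcal E_0$ below is arbitrary and may be zero.

\begin{theorem}\label{rec}
Let $\LL_0=\A[\X]$.
\begin{itemize}
\item[(i)] Let $\Omega$ be a random set that contains each entry with probability $\rho$. For almost every $\A$ and every unitary $\Ph$, which may depend on $\LL_0$ but not on $\Omega$,
$$
\mathbb P\big(\text{for some $\lambda>0$, (\ref{model}) has a minimizer with }\LL=\LL_0\big)\le\frac{6\,\E|\Omega|}{n_{(1)}\,\omega(\X)} .
$$
\item[(ii)] Let $\A$ be as in Theorem \ref{nuc}(ii). For every $\Omega$, every unitary $\Ph$ and every $\lambda>0$, each minimizer of (\ref{model}) satisfies
$$
2\|\LL-\LL_0\|_F\ \ge\ \frac{c\,\epsilon\,\nu(\X)}{\sqrt{n_{(2)}d\log(2n_{(1)}d)}}-\|\PO(\LL_0)\|_F .
$$
\end{itemize}
\end{theorem}

To prove Theorem \ref{main}, we show that the tangent spaces at the transformed slices are large in every quotient of $\C^d$. We then merge them into one chain of low-rank subspaces by a reweighting process. To prove Theorem \ref{nuc}(ii), we test the identity (\ref{gram}) against a random Hermitian matrix built from the output of the algorithm. The three theorems are proved in Appendices B, C and D.

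\subsection{A Greedy Transform}

The data transform chooses its rows one at a time, each maximizing the Frobenius norm of the next slice. Algorithm \ref{alg} does the same with the nuclear norm. By duality, for an orthogonal projection $\PP$,
\begin{equation}\label{dual}
g(\PP):=\max_{|a|\le1}\|X(\PP a)\|_*=\max_{\|\OO\|\le1}|\PP X^*(\OO)| .
\end{equation}

\begin{algorithm}[h]
\caption{Greedy nuclear norm transform}\label{alg}
\textbf{Input:} $\X\in\C^{n_1\times n_2\times d}$. For $k=1,\dots,d$:\\
1: Let $\PP_k$ be the projection onto $\{\psi_1,\dots,\psi_{k-1}\}^\perp$.\\
2: Find $\OO_k$ with $\|\OO_k\|\le1$ such that $f_k=X^*(\OO_k)$ satisfies $|\PP_kf_k|\ge\frac23\,g(\PP_k)$.\\
3: Set $\psi_k=\PP_kf_k/|\PP_kf_k|$. If $\PP_kf_k=0$, take any unit vector in the range of $\PP_k$.\\
\textbf{Output:} the unitary matrix $\Ps$ with rows $\psi_k^T$.
\end{algorithm}

Step 2 is a noncommutative Grothendieck problem. For any sesquilinear form on square complex matrices, Naor, Regev and Vidick \cite[Theorem 1 and Remark 2]{NRV} find in polynomial time two unitary matrices at which its modulus is at least $4/9$ of the maximum over unitary pairs. We pad the slices with zeros to make them square, and apply this to $\langle\PP_kX^*(\OO),\PP_kX^*(\OO')\rangle$. The maximum is $g(\PP_k)^2$, so by the Cauchy--Schwarz inequality one of the two matrices can serve as $\OO_k$.

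\section{Examples}\label{sec4}

\subsection{The Linear Mixing Model}\label{ex1}

A standard model of a hyperspectral image is a sum of $s\le d$ abundance maps $\M_j$, each multiplied by a spectrum. This is $\A[\X]$, where $X(a)=\sum_{j\le s}a(j)\M_j$ and the spectra are the first $s$ columns of $\A$. Suppose that the $\M_j$ have rank $r$, with independent column spaces and independent row spaces. Then $\rank X(a)$ is $r$ times the number of nonzero entries among $a(1),\dots,a(s)$. Hence $\omega_m=r(s-m+1)$ for $m\le s$.

Here the upper bound in (\ref{sum}) is exact. For $W=\ker X$, the space $T(a)$ of Appendix B satisfies $\dim\big((T(a)+W)/W\big)=\rank X(a)/r$, and Lemma \ref{sard} gives the matching lower bound. For almost all spectra, the multi-rank sums are therefore as follows.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Fourier or wavelet & data transform & best unitary transform or tight frame\\ \hline
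$rsd$ & $rs^2$ & $rs(s+1)/2$\\ \hline
\end{tabular}
\end{center}
The data transform gains a factor $d/s$, and less than a factor $2$ remains.

\subsection{The Largest Gain in Tubal Rank}\label{ex2}

Let $s=\lfloor\sqrt d\rfloor$ and $X(a)=\diag(a(1),\dots,a(s))$, so that $\omega_1=s$. Let $\A_s$ consist of the first $s$ columns of $\A$. For $\A$ near $\I$, the matrix $\A_s^H\A_s$ is diagonally dominant. As in \cite{Bom}, it is then a sum of positive semidefinite matrices of rank at most one, with one term supported on each pair of indices and one on each single index. Since $s(s+1)/2\le d$, we get $\A_s^H\A_s=\mathbf B^H\mathbf B$, where $\mathbf B\in\C^{d\times s}$ has at most two nonzero entries per row. Hence $\mathbf B=\Ph\A_s$ for a unitary $\Ph$, and $\rank^\Ph(\A[\X])\le2$. So (\ref{tubal}) is sharp up to its constant.

\subsection{Failure of the Data Transform}\label{ex3}

Let $n_1=n_2=d^2$, and let $\X_0$ have the orthonormal slices $\I/d$ and $e_1e_j^T$ for $2\le j\le d$. Its widths satisfy $\nu_1\le d+1$ and $\nu_m\le1$ for $m\ge2$. Put $\X=(\mathbf D\mathbf F)[\X_0]$, where $\mathbf F$ is the unitary Fourier matrix and $\mathbf D$ is diagonal with distinct entries in $[1,2]$. By (\ref{inv}), $\nu(\X)\le4d$, so Algorithm \ref{alg} gives a TTNN of at most $80d$.

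The slices of $\X$ are orthogonal and have distinct norms. The data transform therefore changes only their order and phases. Each slice has trace of modulus at least $\sqrt d$, so the resulting TTNN is at least $d^{3/2}$. This loss of order $\sqrt d$ persists near $\X$, since the singular values of the unfolding are simple. It is the largest possible order, because each column of a unitary matrix has $\ell_1$-norm at most $\sqrt d$, and so $\|\cdot\|_\Ph\le\sqrt d\,\|\cdot\|_{\Ph'}$ for all unitary $\Ph$ and $\Ph'$.

\subsection{Transforms That Depend on the Sample}\label{ex4}

In \cite{SNZ}, the transform is computed from an initial estimate, so it depends on $\Omega$. The following example covers every such procedure. Let $n_1=n_2=d=n$ and $X(a)=\mathbf F\diag(a)\mathbf F^H$, and observe the entries independently with probability $\rho$. For $\A=\Ph=\I$, problem (\ref{model}) splits into $n$ matrix problems of rank one with perfectly incoherent factors. These are solved exactly with high probability at a rate $\rho=O(\log^2n/n)$ \cite{Li}.

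Now let $\rho<1/2$. We claim that \emph{for almost every $\A$, with probability at least $1-n^2e^{-2n(1/2-\rho)^2}$, there is no unitary $\Ph$ and no $\lambda$ for which (\ref{model}) recovers $\A[\X]$.} By Section \ref{ex1}, every $\Ph$ has multi-rank sum $R\ge n(n+1)/2$. The polar factor of a circulant matrix is circulant. Hence, for every $\Ph$, the tensor $\mathcal S$ of Lemma \ref{cert} is constant on each of the $n^2$ cyclic diagonals of its slices. By Hoeffding's inequality, with the stated probability $\Omega$ contains at most half of each of these diagonals. Then $\|\PO(\mathcal S)\|_F^2\le R/2$. By Lemma \ref{cert}, recovery would force $R\le n^2/2$, which proves the claim.

In this example $\|X(a)\|_*=\|a\|_1$. Averaging $|\PP_Wz|^2$ over sign vectors $z$ gives $\nu_m\ge\sqrt{n-m+1}$, so $\nu(\X)\ge\frac23n^{3/2}$. On the other hand, if $\|\A-\I\|\le\epsilon$ and $\epsilon\ge n^{-1/2}$, then
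$$
\|\A[\X]\|_{\I}=\sum_{k,l}|\A_{kl}|\le n+\epsilon n^{3/2}\le3\epsilon\,\nu(\X).
$$
Thus Theorem \ref{nuc}(ii) is sharp up to its logarithmic factor.

\section{Concluding Remarks}\label{sec5}

We have shown that the gain from a unitary transform, once the channels are mixed, is governed by the widths of the tensor. For the multi-rank sum the answer is sharp within a factor of $6$. For the TTNN it is sharp up to the square root of a logarithm when $\epsilon$ is constant, and it is attained by a greedy transform. The mixing in Theorem \ref{nuc}(ii) is chosen to suit $\X$, so we do not claim that Algorithm \ref{alg} is near optimal on each individual tensor. We do not know whether the logarithm can be removed, or whether a transform with multi-rank sum $O(\omega(\X))$ can be found in polynomial time.

\section*{Appendix A. Proof of Lemma \ref{three}}

(i) The vectors $a$ with $\rank X(a)<\omega_1$ form a proper algebraic subset of $\C^d$. For almost every $\A$, all rows of $\Ph\A$ avoid it.

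(ii) Let $V$ be the range of $X$, which has dimension $s$. The nonzero slices produced by the data transform are multiples of the left singular vectors of the map $a\mapsto X(\A^Ta)$ from $\C^d$ to $V$. Sending $\A$ to this map is linear and onto, so preimages of null sets are null. It therefore suffices to treat a standard Gaussian map from $\C^d$ to $V$. Such a map has $s$ distinct positive singular values almost surely, and each left singular vector spans a uniformly distributed line in $V$. So each has rank $\omega_1$ almost surely.

(iii) By (\ref{inv}) we may take $\A=\I$. Let $W_m$ attain $\omega_m$, so that $\dim W_m=d-m+1$. For $m=d,d-1,\dots,1$, choose a unit vector $\phi_m\in W_m$ orthogonal to the $d-m$ vectors already chosen. The matrix with rows $\phi_m^T$ is unitary, and its $m$-th slice has rank at most $\omega_m$. Finally, $\omega_m=0$ for $m>s$, because $\ker X$ has codimension $s$. \qed

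\section*{Appendix B. Proof of Theorem \ref{main}}

We identify $xy^T$ with $x\otimes y$. For $a\in\C^d$, let $U(a)$ and $V(a)$ be the column space and the row space of $X(a)$, and put
$$
T(a)=\{b\in\C^d:\ X(b)\in U(a)\otimes\C^{n_2}+\C^{n_1}\otimes V(a)\}.
$$
This is a complex subspace that contains $a$. Equivalently, $b\in T(a)$ if and only if $X(b)$ maps $\ker X(a)$ into $U(a)$.

\subsection*{Dimension Count}

\begin{lemma}\label{sard}
For almost every $\A$ the following holds. If $N\ge1$ and $\sum_{k=1}^Na_ka_k^H=\A^T\overline\A$, then
\begin{equation}\label{count}
\sum_{k=1}^N\dim\big((T(a_k)+W)/W\big)\ge\frac{m(m+1)}2
\end{equation}
for every $m$ and every subspace $W\subset\C^d$ of codimension $m$.
\end{lemma}

\noindent{\bf Proof.} The sets $\{a:\rank X(a)=r\}$ are semialgebraic in $\R^{2d}$. Hence $\C^d$ is a finite disjoint union of smooth real submanifolds, on each of which the rank is constant \cite[Section 2.9]{BCR}.

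The tangent space at $a$ of such a piece lies in $T(a)$. To see this, let $a_t$ be a smooth curve in the piece with $a_0=a$ and initial velocity $b$. For $v\in\ker X(a)$, let $v_t$ be the projection of $v$ onto $\ker X(a_t)$. It is smooth in $t$ because the rank is constant. Differentiating $X(a_t)v_t=0$ at $t=0$ gives $X(b)v\in U(a)$.

For each $N$ and each product of $N$ pieces, consider the smooth map $(a_1,\dots,a_N)\mapsto\sum_ka_ka_k^H$ into the Hermitian matrices. There are countably many such maps. By Sard's theorem, almost every Hermitian matrix is a regular value of all of them. The map $\A\mapsto\A^T\overline\A$ is a submersion on the invertible matrices, so preimages of null sets are null. Thus almost every $\A$ is invertible and has $\A^T\overline\A$ as a common regular value.

Fix such an $\A$ and a representation $\A^T\overline\A=\sum_ka_ka_k^H$. The differential at $(a_1,\dots,a_N)$ is onto, so every Hermitian matrix has the form $\sum_k(b_ka_k^H+a_kb_k^H)$ with $b_k\in T(a_k)$. Let $\PP$ be the projection onto $W^\perp$, and put $u_k=\PP a_k$. Then the real linear map
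$$
(c_k)_k\mapsto\sum_k(c_ku_k^H+u_kc_k^H),\qquad c_k\in\PP T(a_k),
$$
is onto the Hermitian operators on $W^\perp$, which have real dimension $m^2$. For each $k$, its kernel contains the tuple with $c_k=\sqrt{-1}\,u_k$ and all other entries zero. At least $m$ of the $u_k$ are nonzero, since the $a_k$ span $\C^d$. Therefore $m^2\le2\sum_k\dim\PP T(a_k)-m$, which is (\ref{count}). \qed

\subsection*{From Tangent Spaces to Widths}

\begin{lemma}\label{weights}
If $a_1,\dots,a_N$ satisfy (\ref{count}) for all $m$ and $W$, then $\omega(\X)\le6R$, where $R=\sum_k\rank X(a_k)$.
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: weighted bases.} Consider bases $(x_i)$, $(y_l)$, $(z_j)$ of $\C^{n_1}$, $\C^{n_2}$, $\C^d$, carrying nonnegative integer weights $\alpha_i$, $\beta_l$, $\gamma_j$. A weighted basis defines a filtration, whose $t$-th member is the span of the basis vectors of weight at least $t$. Denote the three filtrations by $F_t^1$, $F_t^2$, $F_t^3$. We call the weighted bases \emph{compatible} if
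\begin{equation}\label{comp}
\alpha_i+\beta_l\ge\gamma_j\quad\text{whenever $x_i\otimes y_l$ has a nonzero coefficient in }X(z_j).
\end{equation}
This says that $X(F^3_t)\subset\sum_{u+v\ge t}F^1_u\otimes F^2_v$ for all $t$, so it depends only on the filtrations.

An \emph{update by $a$} is the following operation. First change the three weighted bases, keeping their filtrations, so that $U(a)$, $V(a)$ and $T(a)$ are spanned by basis vectors. This is possible: choose a basis of the subspace adapted to its intersections with the filtration, and complete it level by level. Then add $1$ to the weights of the basis vectors that lie in $U(a)$, $V(a)$ and $T(a)$, respectively.

An update preserves (\ref{comp}). Indeed, if $z_j\in T(a)$ and $x_i\otimes y_l$ occurs in $X(z_j)$, then $x_i\in U(a)$ or $y_l\in V(a)$.

Start with all weights zero. A \emph{round} consists of the updates by $a_1,\dots,a_N$. After $q$ rounds the bases are compatible, and
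\begin{equation}\label{cost}
\sum_i\alpha_i=\sum_l\beta_l=qR.
\end{equation}

\emph{Step 2: growth of the weights.} At each time, order the third basis so that $\gamma_1\le\dots\le\gamma_d$. An update increases each of these ordered values by $0$ or $1$. Let $\Gamma_m(q)$ be the value of $\gamma_1+\dots+\gamma_m$ after $q$ rounds, and put
$$
\delta(q)=\min_{0\le m\le d}\Big(\Gamma_m(q)-q\,\frac{m(m+1)}2\Big).
$$
We claim that $\delta(q)\ge\delta(q-1)$ for $q>N$. Let $m$ attain $\delta(q)$. It suffices to prove
\begin{equation}\label{incr}
\Gamma_m(q)-\Gamma_m(q-1)\ge\frac{m(m+1)}2 .
\end{equation}
For $m=0$ this is trivial. For $m=d$ it is (\ref{count}) with $W=\{0\}$.

Let $0<m<d$. Comparing $m$ with $m-1$ and $m+1$ shows that $\gamma_m\le qm$ and $\gamma_{m+1}\ge q(m+1)$ at the end of round $q$. A round has $N<q$ updates, so $\gamma_m\le qm<\gamma_{m+1}$ throughout round $q$. Thus $W=F^3_{qm+1}$ has codimension $m$ throughout the round. Updates can only enlarge this space, so it is constant during the round.

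The sum $\gamma_1+\dots+\gamma_m$ is the total weight of the basis vectors outside $W$. In the update by $a_k$, both $W$ and $T(a_k)$ are spanned by basis vectors. So this total increases by exactly $\dim((T(a_k)+W)/W)$. Now (\ref{count}) gives (\ref{incr}), and the claim follows.

Hence $\delta(q)\ge\delta(N)$ for all $q>N$. Fix $q>\max(N,-2\delta(N))$, and use the weighted bases after $q$ rounds. Then
\begin{equation}\label{growth}
\gamma_1+\dots+\gamma_m\ge qm^2/2,\qquad 0\le m\le d.
\end{equation}
In particular, every $\gamma_m$ is positive.

\emph{Step 3: rounding.} Let $h(u)=2\big(1-\frac1{3u}\big)_+$ for $u>0$, and $h(0)=0$. If $u,v\ge0$ and $u+v\ge1$, then $h(u)+h(v)\ge1$. This is clear if one argument is at least $2/3$. Otherwise both lie in $[1/3,2/3]$, where concavity gives $h(u)\ge3u-1$.

Let $a\in\operatorname{span}(z_m,\dots,z_d)$ and $r=\rank X(a)$. In the bases $(x_i)$ and $(y_l)$, the matrix $X(a)$ has a nonzero minor of order $r$. So it has $r$ nonzero entries in distinct rows and distinct columns. By (\ref{comp}), each of them satisfies $\alpha_i+\beta_l\ge\gamma_m$. It follows that
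\begin{equation}\label{cover}
\omega_m\le\sum_ih(\alpha_i/\gamma_m)+\sum_lh(\beta_l/\gamma_m).
\end{equation}
For any $\alpha>0$, the ordering of the $\gamma_m$ and (\ref{growth}) give
$$
\sum_{m=1}^dh(\alpha/\gamma_m)
=2\max_{0\le p\le d}\Big(p-\frac{\gamma_1+\dots+\gamma_p}{3\alpha}\Big)
\le2\max_{p\in\R}\Big(p-\frac{qp^2}{6\alpha}\Big)=\frac{3\alpha}q .
$$
Summing (\ref{cover}) over $m$ and using (\ref{cost}), we obtain $\omega(\X)\le\frac3q\cdot2qR=6R$. \qed

\subsection*{Completion of the Proof}

The lower bound in (\ref{sum}), for all tight frames, follows from (\ref{gram}) and Lemmas \ref{sard} and \ref{weights}. The upper bound is Lemma \ref{three}(iii).

Let $\Ph$ be unitary and $r=\rank^\Ph(\LL_0)$. The vectors $a_k$ in (\ref{gram}) span $\C^d$. Hence $m-1$ of them span a complement of a subspace that attains $\omega_m$, and $\omega_1\le\omega_m+(m-1)r$. Also $m\,\omega_m\le\omega(\X)\le6dr$ by (\ref{sum}). Take $m=\lceil\sqrt{6d}\,\rceil$. If $m\le d$, then
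$$
\omega_1\le r\Big(\frac{6d}m+m-1\Big)\le2\sqrt{6d}\;r\le5\sqrt d\;r .
$$
If $m>d$, then $\omega_1\le dr\le\sqrt{6d}\,r$. This proves (\ref{tubal}). \qed

\section*{Appendix C. Proof of Theorem \ref{nuc}}

\subsection*{Analysis of the Algorithm}

Run Algorithm \ref{alg} on $\X$ and put $g_k=g(\PP_k)$, so that $g_1\ge\dots\ge g_d$. Let $\M_m\in\C^{m\times d}$ have rows $f_1^H,\dots,f_m^H$. Define
$$
\tau_l=\max_{l\le m\le d}\frac{\sigma_l(\M_m)}{\sqrt m},\qquad \Theta=\sum_{l=1}^d\sqrt l\,\tau_l .
$$
The sequence $\tau_l$ is nonincreasing.

\begin{lemma}\label{chain}
We have $\nu(\X)\le\sum_mg_m\le7\Theta\le20\,\nu(\X)$.
\end{lemma}

\noindent{\bf Proof.} The range of $\PP_m$ has codimension $m-1$, so $\nu_m\le g_m$.

If $g_m>0$, then $\psi_1,\dots,\psi_m$ are the Gram--Schmidt vectors of $f_1,\dots,f_m$. Hence
$$
\prod_{l\le m}\sigma_l(\M_m)=\prod_{k\le m}|\PP_kf_k|\ge(2g_m/3)^m .
$$
Since $(m!)^{1/m}\ge m/e$, we get for every $m$ that
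$$
g_m\le\frac32\sqrt m\,\Big(\prod_{l\le m}\tau_l\Big)^{1/m}\le\frac32\sqrt e\,\Big(\prod_{l\le m}\sqrt l\,\tau_l\Big)^{1/m}.
$$
Carleman's inequality, $\sum_m(b_1\cdots b_m)^{1/m}\le e\sum_lb_l$ for $b_l\ge0$, gives $\sum_mg_m\le\frac32e^{3/2}\Theta\le7\Theta$.

Let $W$ attain $\nu_j$. By (\ref{dual}), $|\PP_Wf_k|\le\nu_j$ for all $k$. The matrix $\M_m(\I-\PP_W)$ has rank less than $j$. For $j\le l\le m$, the Eckart--Young theorem therefore gives
$$
(l-j+1)\,\sigma_l(\M_m)^2\le\|\M_m\PP_W\|_F^2\le m\nu_j^2 .
$$
Taking $j=\lceil l/2\rceil$ yields $\sqrt l\,\tau_l\le\sqrt2\,\nu_{\lceil l/2\rceil}$. Thus $\Theta\le2\sqrt2\,\nu(\X)$, and $14\sqrt2<20$. \qed

\medskip
Since $\|X(\psi_k)\|_*\le g_k$, part (i) follows. The rest of this appendix proves (ii).

\subsection*{Orthogonal Blocks}

Put $l_i=2^{i+1}-1$ and $t_i=\tau_{l_i}$. Let $i$ range over the indices $0,\dots,L-1$ for which $l_i\le d$ and $t_i>0$. Then $L\le\log_2(d+1)$. Grouping the indices $l$ with $l_i\le l<l_{i+1}$ gives
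\begin{equation}\label{theta}
\Theta\le\sum_i2^{i+1}\,2^{(i+2)/2}\,t_i=4\sum_i2^{3i/2}t_i .
\end{equation}

\begin{lemma}\label{blocks}
There are mutually orthogonal subspaces $H_i\subset\C^d$ with $\dim H_i=2^i$, and linear maps $Z_i:H_i\to\C^{n_1\times n_2}$, such that $X^*(Z_i(v))=t_iv$ for $v\in H_i$. Moreover, for an orthonormal basis $(v_j)$ of $H_i$,
\begin{equation}\label{rc}
\sum_jZ_i(v_j)Z_i(v_j)^H\preceq\I,\qquad\sum_jZ_i(v_j)^HZ_i(v_j)\preceq\I .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Suppose that $H_0,\dots,H_{i-1}$ have been chosen. Their total dimension is $2^i-1$. Take $m$ with $\sigma_{l_i}(\M_m)=t_i\sqrt m$. The first $l_i$ right singular vectors of $\M_m$ span a space of dimension $2^{i+1}-1$. This space contains a subspace $H_i$ of dimension $2^i$ orthogonal to $H_0,\dots,H_{i-1}$.

Let $\mathbf C$ be the restriction to $H_i$ of $t_i\sqrt m$ times the pseudoinverse of $\M_m^H$. Then $\|\mathbf C\|\le1$, and $\M_m^H\mathbf Cv=t_i\sqrt m\,v$ for $v\in H_i$. Define
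$$
Z_i(v)=\frac1{\sqrt m}\sum_{k=1}^m(\mathbf Cv)(k)\,\OO_k .
$$
The columns of $\M_m^H$ are the vectors $X^*(\OO_k)$, so $X^*(Z_i(v))=t_iv$. With $\OO=[\OO_1\ \cdots\ \OO_m]$, the first sum in (\ref{rc}) equals
$$
\tfrac1m\,\OO(\mathbf C\mathbf C^H\otimes\I)\OO^H\preceq\tfrac1m\sum_k\OO_k\OO_k^H\preceq\I .
$$
The second sum is treated in the same way, with $\OO_k^H$ and $\overline{\mathbf C}$ in place of $\OO_k$ and $\mathbf C$. \qed

\subsection*{A Random Test Matrix}

We use two known inequalities.
\begin{itemize}
\item[(a)] \cite{Vit} Let $\chi$ and $\chi'$ be continuous centered Gaussian processes on a compact set, with $\E(\chi(a)-\chi(b))^2\le\E(\chi'(a)-\chi'(b))^2$ for all $a,b$. Then $\E\sup(\chi+\mu)\le\E\sup(\chi'+\mu)$ for every continuous deterministic function $\mu$.
\item[(b)] \cite[Theorem 1.5]{Tro} Let $\mathbf B_j\in\C^{n_1\times n_2}$ satisfy $\|\sum_j\mathbf B_j\mathbf B_j^H\|\le\sigma^2$ and $\|\sum_j\mathbf B_j^H\mathbf B_j\|\le\sigma^2$. For independent real standard Gaussians $\eta_j$, we have $\mathbb P(\|\sum_j\eta_j\mathbf B_j\|\ge u)\le(n_1+n_2)e^{-u^2/(2\sigma^2)}$.
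\end{itemize}

Let $\G_i$ be a standard Gaussian element of the real space of Hermitian operators on $H_i$, with the Frobenius inner product, extended by zero on $H_i^\perp$. Take the $\G_i$ independent, and put $\Q=\sum_it_i\G_i$.

\begin{lemma}\label{test}
There is a universal constant $C$ such that, with $\Lambda=C\sqrt{\log(2n_{(1)}d)}$, the random variable
$$
\Delta=\sup_{|a|\le1}\big(a^H\Q a-\Lambda\|X(a)\|_*\big)\ \ge0
$$
satisfies $\E\Delta\le\nu_1/d$. Moreover, $\E\|\Q\|_*\ge\Theta/(4\sqrt3)$.
\end{lemma}

\noindent{\bf Proof.} Write $a^i=\PP_{H_i}a$. Let $\xi_i$ be independent standard Gaussian vectors of the spaces $H_i$, regarded as real Euclidean spaces. Consider the processes
$$
\chi(a)=a^H\Q a,\qquad \chi'(a)=\sqrt2\sum_it_i\,|a^i|\,\re\langle\xi_i,a^i\rangle .
$$
The variances of their increments are, respectively,
$$
\sum_it_i^2\,\|a^i(a^i)^H-b^i(b^i)^H\|_F^2\qquad\text{and}\qquad2\sum_it_i^2\,\big|\,|a^i|a^i-|b^i|b^i\big|^2 .
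$$
The second is at least the first, because for all vectors $u,v$,
$$
2\big|\,|u|u-|v|v\big|^2-\|uu^H-vv^H\|_F^2=(|u|^2-|v|^2)^2+2\big|\,|u||v|-\langle u,v\rangle\big|^2 .
$$
Put $\zeta=\sup\{\|\sum_i\theta_iZ_i(\xi_i)\|:\theta\in\R^L,\ |\theta|\le1\}$. For $|a|\le1$ we have $\sum_i|a^i|^2\le1$, so Lemma \ref{blocks} gives
$$
\chi'(a)=\sqrt2\,\re\Big\langle\sum_i|a^i|\,Z_i(\xi_i),\,X(a)\Big\rangle\le\sqrt2\,\zeta\,\|X(a)\|_* .
$$
Since $\|X(a)\|_*\le\nu_1$, inequality (a) yields $\E\Delta\le\nu_1\,\E(\sqrt2\,\zeta-\Lambda)_+$.

For a fixed unit vector $\theta$, (\ref{rc}) shows that (b) applies to $\sum_i\theta_iZ_i(\xi_i)$ with $\sigma^2=2$. The unit sphere of $\R^L$ has a $\frac12$-net with at most $5^L\le(d+1)^3$ points, and $\zeta$ is at most twice the maximum over this net. Hence
$$
\mathbb P(\zeta\ge u)\le(d+1)^3(n_1+n_2)\,e^{-u^2/16}.
$$
Integrating this tail gives $\E(\sqrt2\,\zeta-\Lambda)_+\le1/d$ when $C$ is large enough.

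For the last assertion, let $p=2^i$. The standard moments are $\E\tr\G_i^2=p^2$ and $\E\tr\G_i^4=2p^3+p$. H\"older's inequality gives
$$
\E\|\G_i\|_*\ge\frac{(\E\tr\G_i^2)^{3/2}}{(\E\tr\G_i^4)^{1/2}}\ge\frac{2^{3i/2}}{\sqrt3}.
$$
The $H_i$ are orthogonal, so $\|\Q\|_*=\sum_it_i\|\G_i\|_*$. Now apply (\ref{theta}). \qed

\subsection*{Choice of the Mixing}

Let $\PP_-$ be the spectral projection of $\Q$ for its negative eigenvalues, and put $\Sg=\I-\epsilon\PP_-$. Then $\tr(\Q\Sg)=\tr\Q+\frac\epsilon2(\|\Q\|_*-\tr\Q)$, and $\E\tr\Q=0$. By Lemma \ref{test}, we can fix a realization for which
\begin{equation}\label{real}
\tr(\Q\Sg)-d\Delta\ge\frac{\epsilon\,\Theta}{8\sqrt3}-\nu_1 .
\end{equation}
Let $\A=(\Sg^{1/2})^T$. Then $\A^T\overline\A=\Sg$ and $\|\A-\I\|\le\epsilon$.

Let $\Ph$ be any tight frame, let $a_k$ be as in (\ref{gram}), and put $K=\|\A[\X]\|_\Ph=\sum_k\|X(a_k)\|_*$. Since $\Sg\preceq\I$, we have $|a_k|\le1$ and $\sum_k|a_k|^2\le d$. Applying the definition of $\Delta$ to $a_k/|a_k|$ for each nonzero $a_k$, we get
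\begin{equation}\label{up}
\tr(\Q\Sg)=\sum_ka_k^H\Q a_k\le\sum_k\big(\Lambda|a_k|\,\|X(a_k)\|_*+\Delta|a_k|^2\big)\le\Lambda K+d\Delta .
\end{equation}
Every unit vector $w$ equals $\sum_k\langle a_k,\Sg^{-1}w\rangle a_k$. The squared moduli of these coefficients sum to $w^H\Sg^{-1}w\le2$. Hence $\nu_1\le\sqrt2K$. Combining this with (\ref{real}), (\ref{up}) and Lemma \ref{chain}, we obtain
$$
(\Lambda+\sqrt2)\,K\ge\frac{\epsilon\,\Theta}{8\sqrt3}\ge\frac{\epsilon\,\nu(\X)}{56\sqrt3}.
$$
This proves (ii). \qed

\section*{Appendix D. Proof of Theorem \ref{rec}}

If $(\LL,\mathcal E)$ minimizes (\ref{model}), then $\LL$ minimizes $\|\cdot\|_\Ph$ among the tensors that agree with it on $\Omega$. This is the only property of (\ref{model}) that we use.

\begin{lemma}\label{cert}
Let $\Ph$ be unitary, and let $R=\rs^\Ph(\LL_0)$. Define $\mathcal S$ by $\Ph[\mathcal S]^{(k)}=\mathbf U_k\mathbf V_k^H$, where $\mathbf U_k$ and $\mathbf V_k$ contain the singular vectors of $\Ph[\LL_0]^{(k)}$ for its nonzero singular values. Then $\|\mathcal S\|_F^2=R$. If (\ref{model}) has a minimizer with $\LL=\LL_0$, then
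$$
R^2\le n_{(2)}d\,\|\PO(\mathcal S)\|_F^2 .
$$
\end{lemma}

\noindent{\bf Proof.} The first assertion holds because $\Ph$ preserves inner products. By convex optimality, $\|\cdot\|_\Ph$ has a subgradient $\mathcal Y$ at $\LL_0$ that is supported on $\Omega$. Its transformed slices are subgradients of the matrix nuclear norm. So they have spectral norm at most $1$ and satisfy $\mathbf U_k^H\,\Ph[\mathcal Y]^{(k)}\,\mathbf V_k=\I$. Hence $\|\mathcal Y\|_F^2\le n_{(2)}d$ and $R=\langle\mathcal S,\mathcal Y\rangle=\langle\PO(\mathcal S),\mathcal Y\rangle$. The Cauchy--Schwarz inequality finishes the proof. \qed

\medskip
In (i), the tensor $\mathcal S$ does not depend on $\Omega$, so $\E\|\PO(\mathcal S)\|_F^2=\rho R$. By Lemma \ref{cert} and Markov's inequality, the probability of recovery is at most $\rho n_{(2)}d/R=\E|\Omega|/(n_{(1)}R)$. Theorem \ref{main} gives $R\ge\omega(\X)/6$.

In (ii), we have $\|\LL\|_\Ph\le\|\PO(\LL)\|_\Ph$. Since $\|\cdot\|_\Ph\le\sqrt{n_{(2)}d}\,\|\cdot\|_F$, it follows that
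$$
\|\LL_0\|_\Ph\le\|\PO(\LL)\|_\Ph+\|\LL-\LL_0\|_\Ph\le\sqrt{n_{(2)}d}\,\big(\|\PO(\LL_0)\|_F+2\|\LL-\LL_0\|_F\big).
$$
Theorem \ref{nuc}(ii) bounds the left side from below. \qed

\end{document}
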